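\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short and Tight Analysis of Greedy\\ Random-Order Interval Selection with Revoking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online unweighted interval selection with revoking, an algorithm tries to keep as many disjoint intervals as possible, and may discard intervals that it accepted earlier. A natural greedy algorithm accepts every interval that has no conflict, and replaces an accepted interval whenever a new one arrives inside it. Borodin and Karavasilis \cite{BK24} showed that this algorithm is $2.5$-competitive in expectation when the intervals arrive in uniformly random order. We give a self-contained proof of about one page, consisting of an induction on the number of remaining arrivals and a comparison of the six orders of three intervals. The proof also improves the ratio to $2$, for arbitrary interval lengths. This matches the known lower bound for the algorithm.
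\end{abstract}

\section{Introduction}

An instance of unweighted interval selection is a finite collection of intervals on the line, and the goal is to select as many pairwise disjoint ones as possible. In the online problem the intervals are revealed one by one, and each must be accepted or rejected on the spot. We work in the model with \textit{revoking}, where an accepted interval may later be discarded to make room for a new one. A rejected or discarded interval is lost for good.

If an adversary controls the arrival order, revoking is not enough to give a deterministic algorithm a constant competitive ratio. With $k$ different interval lengths the best such ratio is $2k$, and it is attained by the greedy algorithm that only replaces an interval by one contained in it \cite{BK23}. The main theorem of Borodin and Karavasilis \cite[Corollary 3.5]{BK24} states that this algorithm is $2.5$-competitive, for every $k$, when the order is uniformly random. The purpose of this note is to give a simpler proof of that theorem.

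\medskip\noindent
\textbf{Related Work.} The study of online interval scheduling goes back to Lipton and Tomkins \cite{LT94}. When intervals arrive by starting time (the real-time model), Faigle and Nawijn \cite{FN95} solve the unweighted problem optimally using revoking, and Woeginger \cite{W94} treats weighted versions by following chains of replacements. For adversarial orders, Bachmann et al.\ \cite{BHS13} prove that randomized algorithms without revoking have ratio $\Omega(n)$ on $n$ intervals, while Emek et al.\ \cite{EHR16} obtain ratio $6$ with both randomization and revoking.

In the random-order model, Garg et al.\ \cite{GKK24} study irrevocable decisions, Li et al.\ \cite{LLP26} analyze instances whose conflict graph is a path, and Alexandru et al.\ \cite{ADHKN26} study streaming algorithms for unit intervals. Borodin et al.\ \cite{BKZ25} obtain ratio $1+\sqrt2\approx 2.414$ with a different algorithm, in a real-time variant of the model where the starting times are not permuted.

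The closest work is \cite{BK24}, which contains the only earlier proof of the theorem known to us. That proof chooses an optimal solution depending on the arrival order, and uses a form of Wald's inequality to reduce the problem to bounding the expected charge on an interval of the final solution. It then computes the charge transferred in a family of two-length base instances, decomposes a general instance into these, and bounds a sum of rational functions over the levels of nesting. An appendix handles the small cases. The same paper shows that the ratio of the algorithm is at least $2$, and suggests that this may be its true value.

\medskip\noindent
\textbf{Our Results.} We prove that under uniformly random arrivals, on every unweighted instance, the greedy algorithm keeps in expectation at least half as many intervals as an optimal solution (Theorem \ref{thm:main}). This implies the bound of $2.5$ and confirms the suggested value of $2$. The proof relies on no earlier result. It uses one fixed optimal solution, and it needs no base instances, no decomposition and no form of Wald's inequality. Interval lengths play no role in it.

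Several ingredients come from \cite{BK23,BK24}: charging optimal intervals to a sequence of replacements, the observations (A) and (B) in Section \ref{sec:prelim}, and the idea of a race between the intervals inside an accepted interval and those overlapping its ends. The change is to follow a sequence of replacements \textit{forward from its first interval}, instead of backward from its last. When the first interval is accepted, the remaining arrivals are still in uniformly random order, so the expected charge can be bounded by induction.

\medskip\noindent
\textit{Organization of the paper.} Section \ref{sec:prelim} sets up the model and the charging. Section \ref{sec:main} states the algorithm and proves the theorem. Section \ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

An instance consists of $n$ intervals of the form $[s,f)$ with $s<f$. Copies of the same interval are allowed and are treated as different items. Two intervals \textit{conflict} if they intersect. The items arrive in a uniformly random order $I_1,\dots,I_n$. Before the order is drawn we fix one maximum set of pairwise disjoint items, call its members \textit{optimal}, and write $OPT$ for its size. We write $ALG$ for the size of the algorithm's final solution. The algorithm is (strictly) \textit{$c$-competitive} if $OPT\le c\cdot\E[ALG]$ on every instance, and its \textit{competitive ratio} is the least such $c$.

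The following is a forward version of the predecessor traces of \cite{BK24} and the predecessor chains of \cite{W94}.

\begin{definition}[Trace and charge]
Let $J$ be an interval and let $\sigma$ be a sequence of different items. The \textit{trace} of $J$ along $\sigma$ maintains a \textit{current} interval, initially $J$. The items of $\sigma$ arrive in turn, and an item becomes current if it is contained in the current interval. An optimal item is \textit{charged} if it intersects the interval that is current just before it arrives. We write $\Phi(J,\sigma)$ for the number of charged items.
\end{definition}

The current interval can only shrink, and optimal intervals are pairwise disjoint. We will use two immediate observations.
\begin{itemize}
\item[(A)] An interval that intersects two optimal intervals contains every optimal interval between them.
\item[(B)] Once an optimal item is current, no other item is charged afterwards.
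\end{itemize}

\section{Analysis in the Random-Order Model}\label{sec:main}

Algorithm \ref{alg:greedy} is the algorithm of \cite{BK23,BK24}. For convenience we let an interval replace an identical copy of itself, which has no effect on the solution as a set of intervals.

\begin{algorithm}[H]
\caption{Greedy with revoking}\label{alg:greedy}
\begin{algorithmic}
\State When an interval $I$ arrives:
\If{$I$ intersects no interval of the solution}
  \State Add $I$ to the solution
\ElsIf{$I\subseteq J$ for some $J$ in the solution}
  \State Replace $J$ by $I$
\Else
  \State Reject $I$
\EndIf
\end{algorithmic}
\end{algorithm}

We first recall the lower bound of \cite{BK24}. Take $[0,2)$, $[2,4)$ and $n-2$ copies of $[1,3)$. The algorithm ends with one interval if a copy of $[1,3)$ arrives first, and with two otherwise. Hence $OPT/\E[ALG]=2n/(n+2)$, which tends to $2$. The upper bound rests on a single lemma.

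\begin{lemma}\label{lem:trace}
For every interval $J$ and every set $P$ of items, a uniformly random ordering $\sigma$ of $P$ satisfies $\E[\Phi(J,\sigma)]\le 2$.
\end{lemma}

\begin{proof}
We use induction on $|P|$, for all $J$ at once, and write $\Phi=\Phi(J,\sigma)$. Let $Q$ be the set of optimal items in $P$ that intersect $J$. Only these can be charged.

\medskip\noindent
\textit{Case 1: $|Q|\le 2$.} Then $\Phi\le2$ in every order. This includes the base case $P=\emptyset$.

\medskip\noindent
\textit{Case 2: $|Q|\ge 4$.} Condition on the first item $I$ of $\sigma$. The rest of $\sigma$ is a uniformly random ordering of $P\setminus\{I\}$, so by induction it contributes at most $2$ in expectation, whichever interval is now current. There are three kinds of first item.
\begin{itemize}
\item If $I\notin Q$, then $I$ is not charged, and $\E[\Phi\mid I]\le 2$.
\item If $I\in Q$ and $I\subseteq J$, then $\Phi=1$ by (B).
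\item If $I\in Q$ and $I\not\subseteq J$, then $\E[\Phi\mid I]\le 1+2=3$.
\end{itemize}
By (A), only the leftmost and rightmost members of $Q$ can be of the third kind, so at least two are of the second kind. The second kind is therefore at least as likely as the third, and $\E[\Phi]\le2$.

\medskip\noindent
\textit{Case 3: $|Q|=3$.} Let $L,M,R$ be the members of $Q$ from left to right (Figure \ref{fig:three}). Condition on the positions in $\sigma$ of all items outside $Q$. This leaves six equally likely orders of $L,M,R$ in the three remaining positions. Call an order \textit{bad} if it has $\Phi=3$. We may assume that a bad order exists, since otherwise $\Phi\le2$ in all six. We show that two orders have $\Phi=1$ and at most two are bad, so that the average is again at most $2$.

Let $K$ be the current interval just before the first of the three positions. It is the same in all six orders. Since a bad order exists, $K$ intersects both $L$ and $R$, so $M\subseteq K$ by (A). By (B), the two orders that begin with $M$ have $\Phi=1$.

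In a bad order, neither of the first two arrivals from $Q$ becomes current, again by (B). In particular $M$ is not first, and the current interval $K'$ just before the second of the three positions is the same in all bad orders.
\begin{itemize}
\item If $M\subseteq K'$, then $M$ cannot be second either, so it is last in every bad order.
\item If $M\not\subseteq K'$, then by (A) one of $L,R$ is disjoint from $K'$. That item can be charged only in the first position, so it is first in every bad order.
\end{itemize}
Either way the position of one item is forced, so at most two orders are bad.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[line width=0.5mm] (1,1.4) -- (7.2,1.4) node[right] {$K$};
\draw[line width=0.5mm] (4,0.7) -- (6.7,0.7) node[right] {$K'$};
\draw[line width=0.5mm] (0,0) -- node[below] {$L$} (2,0);
\draw[line width=0.5mm] (3,0) -- node[below] {$M$} (5,0);
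\draw[line width=0.5mm] (6,0) -- node[below] {$R$} (8,0);
\end{tikzpicture}
\caption{Case 3 with $M\not\subseteq K'$. Here every bad order begins with $L$.}\label{fig:three}
\end{figure}

\begin{theorem}\label{thm:main}
On every instance of unweighted interval selection, with any number of different lengths, Algorithm \ref{alg:greedy} satisfies $OPT\le 2\cdot\E[ALG]$ under uniformly random arrivals.
\end{theorem}

\begin{proof}
Let $X_t=1$ if $I_t$ intersects no interval of the solution when it arrives, and let $X_t=0$ otherwise. Replacements preserve the size of the solution, so $ALG=\sum_t X_t$.

The solution is always disjoint, and an interval in it is replaced exactly when an item arrives inside it. Hence, if $X_t=1$, then $I_t$ and its successive replacements are the current intervals of the trace of $I_t$ along $(I_{t+1},\dots,I_n)$. Every interval in the solution arises in this way. An optimal item therefore either starts one of these traces, or intersects the current interval of one of them and is charged to it. It follows that
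\[
OPT\le\sum_{t=1}^n X_tC_t,\qquad\text{where } C_t=\mathbf{1}[I_t\text{ is optimal}]+\Phi\bigl(I_t,(I_{t+1},\dots,I_n)\bigr).
\]
Condition on $I_1,\dots,I_t$. This determines $X_t$ and leaves the other items in uniformly random order. If $I_t$ is optimal, then $C_t=1$ by (B). If it is not, then $C_t$ has conditional expectation at most $2$ by Lemma \ref{lem:trace}. Thus $\E[X_tC_t]\le2\E[X_t]$, and summing over $t$ gives $OPT\le2\E[ALG]$.
\end{proof}

Together with the example preceding Lemma \ref{lem:trace}, this determines the ratio.

\begin{corollary}
For unweighted interval selection in the random-order model, the competitive ratio of Algorithm \ref{alg:greedy} is exactly $2$. In particular, the algorithm is $2.5$-competitive for every number $k$ of different lengths.
\end{corollary}

\section{Conclusions}\label{sec:concl}

Under random arrivals, each interval that enlarges the greedy solution accounts for at most two optimal intervals in expectation, however many replacements follow it. Since the lower bound uses intervals of a single length, nesting does not worsen the competitive ratio of this algorithm at all.

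Our bound is tight for Algorithm \ref{alg:greedy}, but we do not know whether it is tight for the problem. For arbitrary deterministic algorithms with revoking, the lower bound given in \cite{BK24} is $12/11$. We leave open the question, raised there, of whether some deterministic algorithm has a ratio below $2$ in the random-order model.

\end{document}
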